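\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Error Bound for \\ Differentiable Stopping Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The time an optimizer needs to reach a target loss is a natural objective for tuning it. Xie, Fong, Yuan and Wen attached a surrogate gradient to the discrete stopping time. Their main theorem places it within $\Ocal(h)$ of the gradient of the continuous stopping time, where $h$ is the step size. We prove this theorem in three short steps. The state and its sensitivity are treated as one Euler iteration. A single inequality, $E_{k+1}\le(1+Lh)E_k$, controls that iteration. The mean value theorem then turns the two gradients into values of the same Lipschitz function at nearby points. No convergence theorem is quoted, and less smoothness is assumed than in the original statement. One more paragraph removes the hypothesis that the continuous stopping time falls within the last discrete step.
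\end{abstract}

\section{Introduction}
\label{sec:introduction}

Iterative optimization methods are usually judged by how many steps they take to reach a given accuracy. This count is an integer, so its ordinary derivative is useless for tuning the method. Xie, Fong, Yuan and Wen \cite{xie2025} regard the method as the Euler discretization of an ordinary differential equation (ODE) and define a sensitivity of the count that backpropagation can compute. Their main result \cite[Theorem 2]{xie2025} says that this sensitivity approximates the gradient of the ODE's stopping time to first order in the step size.\footnote{Numbering and comparisons refer to the arXiv version of \cite{xie2025} from May 2025.}

Their proof, however, treats each quantity separately. It establishes a global error bound for Euler's method, bounds the continuous sensitivity by Gronwall's inequality, applies the Euler bound twice, expands the stopping criterion to second order, and combines five error terms.

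This paper obtains the theorem from one induction and one identity. The tools are classical, and the saving comes from how they are arranged. Our contributions are the following.
\begin{itemize}
    \item We give a short proof of the full theorem, for both the parameters and the initial point (Theorem~\ref{thm:main}). Beyond calculus, it uses only the differentiability of ODE solutions in their data, which the statement already presupposes. It uses no result of \cite{xie2025}.
    \item We show that the same induction makes the assumption on the position of the two stopping times unnecessary (Theorem~\ref{thm:nobracket}). That assumption can fail for every small step size, even on a scalar quadratic.
    \item We show that the theorem implies first-order convergence of Euler's method. The one inductive estimate in our proof thus establishes a fact that every proof must contain or quote.
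\end{itemize}

\subsection{Related Work}
\label{sec:literature}

\textbf{Gradients of Stopping Times.}
Event times of ODEs are differentiated with the implicit function theorem in \cite{chen2021}, and continuous stopping times serve as a training loss for optimizers in \cite{xie2024}. The discrete sensitivity and its error bound are due to \cite{xie2025}. The closest later work \cite[Section 3]{fong2026} covers repeated restarts and general discrete flows. It derives the closeness of the two stopping times instead of assuming it, and so anticipates Theorem~\ref{thm:nobracket}. Its theorem takes as a hypothesis that the discrete flow, its derivatives and its difference quotients are close to the continuous ones. For Euler's method, verifying this hypothesis is the main part of the problem considered here.

\textbf{Differentiating Numerical Integrators.}
Computing sensitivities by differentiating the integrator is known as internal numerical differentiation \cite{bock1981}. For Runge--Kutta methods, the result coincides with applying the method to the ODE together with its variational equation; see \cite{walther2007} and \cite[Theorem 3.2]{sanzserna2016}. The first step of our proof is the Euler case of this known observation.

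\textbf{Error Analysis of Euler's Method.}
The convergence proof for Euler polygons goes back to Cauchy \cite[Section I.7]{hairer1993}. Our second step is a condensed form of that argument. We shift the error by a multiple of $h$, which is the usual way to make an affine recursion homogeneous, and let the same shift cover times between grid points. Estimates for the error in a computed threshold time, as opposed to its gradient, are developed in \cite{chaudhry2020}.

\section{Stopping Time Gradients: One System for State and Sensitivity}
\label{sec:main}

Let $\Acal(\theta,x,t)\in\R^d$ be continuously differentiable on an open subset of $\R^m\times\R^d\times\R$, and let $J\colon\R^d\to\R$ be continuous. Following \cite{xie2025}, we compare the flow
\begin{equation}
\label{eq:ode}
    \dot x(t)=-\Acal(\theta,x(t),t),\qquad x(t_0)=x_0,
\end{equation}
with the iteration
\begin{equation}
\label{eq:euler}
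    x_{k+1}=x_k-h\Acal(\theta,x_k,t_k),\qquad t_k=t_0+kh.
\end{equation}
All norms are Euclidean, with matrices regarded as vectors. Constants in $\Ocal(\cdot)$ do not depend on $h$.

We use the following textbook fact \cite[Chapter V, Theorem 3.1]{hartman2002}. If the solution of \eqref{eq:ode} exists on a compact interval $[t_0,T]$, then for some $b>T$ it exists on $[t_0,b]$, as do the solutions for all nearby $(\theta,x_0)$. They are jointly $C^1$ in $(t,\theta,x_0)$, and $U=\partial x/\partial\theta$ solves the variational equation
\begin{equation}
\label{eq:variational}
    \dot U=-\partial_x\Acal(\theta,x(t),t)\,U-\partial_\theta\Acal(\theta,x(t),t),\qquad U(t_0)=0.
\end{equation}
For $U=\partial x/\partial x_0$, the term $\partial_\theta\Acal$ is absent and $U(t_0)=I$.

\subsection{The Gradient of the Continuous Stopping Time}

\begin{definition}[Continuous Stopping Time \cite{xie2025}]
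For a target level $\varepsilon$, set
\[
    T=T_J(\theta,x_0,\varepsilon):=\inf\{t\ge t_0: J(x(t))\le\varepsilon\}.
\]
\end{definition}

Throughout, we assume $J(x_0)>\varepsilon$ and $T<\infty$, so that $T>t_0$ and $J(x(T))=\varepsilon$. The following formula is known \cite{chen2021,xie2025}. For completeness, it is proved in Appendix~\ref{app:continuous}.

\begin{theorem}[Gradient Formula]
\label{thm:continuous}
Suppose that $J$ is $C^1$ near $x(T)$ and that $\nabla J(x(T))^\top\dot x(T)\ne0$. Then $T_J$ is $C^1$ near $(\theta,x_0)$, and
\begin{equation}
\label{eq:gradT}
    \nabla_\theta T_J=\frac{\nabla J(x(T))^\top U(T)}{\nabla J(x(T))^\top\Acal(\theta,x(T),T)},\qquad U=\frac{\partial x}{\partial\theta}.
\end{equation}
The same formula with $U=\partial x/\partial x_0$ gives $\nabla_{x_0}T_J$.
\end{theorem}

\subsection{The Discrete Sensitivity: A First-Order Approximation}

\begin{definition}[Discrete Stopping Time and Its Sensitivity \cite{xie2025}]
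Set $N=N_J(\theta,x_0,\varepsilon):=\inf\{k\ge0: J(x_k)\le\varepsilon\}$. When $N$ is finite, define
\begin{equation}
\label{eq:gradN}
    \nabla_\theta N_J:=-\frac{h\,\nabla J(x_N)^\top U_N}{J(x_N)-J(x_{N-1})},\qquad U_k=\frac{\partial x_k}{\partial\theta}.
\end{equation}
Define $\nabla_{x_0}N_J$ in the same way with $U_k=\partial x_k/\partial x_0$.
\end{definition}

Here $U_k$ is the derivative at a fixed index $k$. Because of the factor $h$, the sensitivity is measured in units of time. We can now state the main theorem.

\begin{theorem}[First-Order Accuracy of the Discrete Sensitivity]
\label{thm:main}
Suppose that $\partial_x\Acal$ and $\partial_\theta\Acal$ are locally Lipschitz in $(x,t)$, that $J$ has a Lipschitz gradient on an open ball $B$ centered at $x(T)$, and that $\nabla J(x(T))^\top\dot x(T)\ne0$. Then, for all sufficiently small $h$ that satisfy the bracketing condition
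\begin{equation}
\label{eq:bracket}
    t_{N-1}<T\le t_N,
\end{equation}
we have
\begin{equation}
\label{eq:main}
    \|\nabla_\theta T_J-\nabla_\theta N_J\|=\Ocal(h),\qquad \|\nabla_{x_0}T_J-\nabla_{x_0}N_J\|=\Ocal(h).
\end{equation}
\end{theorem}

This contains \cite[Theorem 2]{xie2025}, which has the same transversality and bracketing conditions. There $\Acal$ is $C^2$, so its first derivatives are locally Lipschitz. The criterion $J$ is $C^1$ by the standing assumptions of \cite[Definition 3]{xie2025} and is $W^{2,\infty}$ near $x(T)$, so its gradient is Lipschitz on a ball. The additional $W^{2,\infty}$ bound on $\Acal$ along the trajectory is not needed.

The proof is given in Appendix~\ref{app:main}. Its plan is as follows. The triple $z_k=(t_k,x_k,U_k)$ is exactly the Euler iteration for the curve $z(t)=(t,x(t),U(t))$. If $M$ bounds the speed of this curve, then
\[
    E_k=\|z_k-z(t_k)\|+Mh
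\]
bounds the distance from $z_k$ to the whole arc traced within one step of $t_k$. This is the distance that controls the error of the next step. It is also the distance needed at the end, because $T$ is within one step of both $t_{N-1}$ and $t_N$. Finally, the mean value theorem cancels the factor $h$ in \eqref{eq:gradN} and puts it in the form \eqref{eq:gradT}.

\subsection{Comparison with the Original Proof}

Table~\ref{tab:comparison} lists what replaces each part of the original argument.

\begin{table}[htbp]
\centering
\small
\caption{The two proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
\textbf{Task} & \textbf{Proof in \cite[Appendix B]{xie2025}} & \textbf{Proof in Appendix~\ref{app:main}}\\
\midrule
Euler error & truncation error, then affine recursion & one homogeneous inequality\\
Uses of the Euler bound & two & one\\
Size of the sensitivity & Gronwall's inequality & no estimate (compactness)\\
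From grid times to $T$ & separate estimates & included in $E_k$\\
Denominator & second-order Taylor expansion & exact identity\\
Final comparison & five error terms & one function at two points\\
\bottomrule
\end{tabular}
\end{table}

The joint system also settles a point that the original proof passes over. That proof identifies the recursion for $U_k$ with Euler's method for \eqref{eq:variational} alone. The recursion has coefficients evaluated at $x_k$, whereas Euler's method for \eqref{eq:variational} evaluates them at $x(t_k)$, so a further perturbation estimate is required. For the joint system the identification is exact.

\section{Removing the Bracketing Condition}
\label{sec:extension}

Euler's method displaces the trajectory by $\Ocal(h)$, which can move the stopping index by several steps. Condition \eqref{eq:bracket} is therefore a real restriction, however small $h$ is. Our proof needs only $t_N=T+\Ocal(h)$, and Appendix~\ref{app:nobracket} derives this from the same induction.

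\begin{theorem}[Accuracy without Bracketing]
\label{thm:nobracket}
Under the smoothness and transversality assumptions of Theorem~\ref{thm:main}, for all sufficiently small $h$, the index $N$ is finite, $t_N=T+\Ocal(h)$, and \eqref{eq:main} holds.
\end{theorem}

\section{Examples}
\label{sec:examples}

\textbf{Gradient Descent on a Quadratic.}
Take $\Acal=\theta x$ on $\R$, with $t_0=0$, $x_0=1$, $J(x)=x$ and $\varepsilon=e^{-\tau}$ for some $\tau>2$. Then $T_J=\tau/\theta$ and $x_k=(1-\theta h)^k$. At $\theta=1$ and for $0<h<1$, we get $\nabla_\theta T_J=-\tau$ and $\nabla_\theta N_J=-Nh$. Moreover $N=\lceil\tau/\ell\rceil$, where
\[
    \ell=-\log(1-h)=\sum_{j\ge1}\frac{h^j}{j}\ge\sum_{j\ge1}\frac{h^j}{2^{j-1}}=\frac{h}{1-h/2}.
\]
Hence $Nh<\tau(1-h/2)+h$, that is,
\[
    \nabla_\theta N_J-\nabla_\theta T_J=T-t_N>(\tau/2-1)h>0.
\]
Condition \eqref{eq:bracket} thus fails for every $h\in(0,1)$. Theorem~\ref{thm:nobracket} still applies, and its order cannot be improved.

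\textbf{Euler's Convergence Theorem as a Special Case.}
Let $y(t)$ solve $\dot y=G(y,t)$ on $[0,\tau]$, with $G\in C^2$ and $\tau>0$, and let $y_k$ be its Euler iterates. Append two scalar states with $\dot s=-1$, $s(0)=\tau$ and $\dot w=\theta$, $w(0)=0$. For a fixed vector $c$, take $J=s+w\,c^\top y$ and $\varepsilon=0$. At $\theta=0$ we have $T=\tau$ and $N=\lceil\tau/h\rceil$, so \eqref{eq:bracket} holds, and
\[
    \nabla_\theta T_J=\tau\,c^\top y(\tau),\qquad \nabla_\theta N_J=t_N\,c^\top y_N.
\]
Letting $c$ run through a basis, Theorem~\ref{thm:main} yields $y_N=y(\tau)+\Ocal(h)$. Any proof of the theorem therefore proves, or quotes, first-order convergence of Euler's method.

\section{Conclusion}
\label{sec:conclusion}

The error bound of \cite{xie2025} follows from one Euler estimate for the joint system of state and sensitivity, followed by the mean value theorem. Lipschitz first derivatives suffice, and the bracketing condition can be dropped.

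As in the original result, the step size must be small, and the constant we obtain grows exponentially with the time horizon. Bounds for large steps would need stability properties of the particular optimizer, which this argument does not use.

\begin{thebibliography}{10}

\bibitem{xie2025}
Zhonglin Xie, Yiman Fong, Haoran Yuan, and Zaiwen Wen.
\newblock Accelerating optimization via differentiable stopping time.
\newblock In \emph{Advances in Neural Information Processing Systems}, volume 38, 2025. arXiv:2505.22509.

\bibitem{chen2021}
Ricky T.~Q. Chen, Brandon Amos, and Maximilian Nickel.
\newblock Learning neural event functions for ordinary differential equations.
\newblock In \emph{International Conference on Learning Representations}, 2021. arXiv:2011.03902.

\bibitem{xie2024}
Zhonglin Xie, Wotao Yin, and Zaiwen Wen.
\newblock ODE-based learning to optimize, 2024. arXiv:2406.02006.

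\bibitem{fong2026}
Yiman Fong, Zhonglin Xie, and Zaiwen Wen.
\newblock Learning to restart: Differentiable restart policies for optimization dynamics, 2026. arXiv:2611.08883.

\bibitem{bock1981}
Hans Georg Bock.
\newblock Numerical treatment of inverse problems in chemical reaction kinetics.
\newblock In \emph{Modelling of Chemical Reaction Systems}, pages 102--125. Springer, 1981.

\bibitem{walther2007}
Andrea Walther.
\newblock Automatic differentiation of explicit Runge--Kutta methods for optimal control.
\newblock \emph{Computational Optimization and Applications}, 36:83--108, 2007.

\bibitem{sanzserna2016}
J.~M. Sanz-Serna.
\newblock Symplectic Runge--Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more.
\newblock \emph{SIAM Review}, 58(1):3--33, 2016. arXiv:1503.04021.

\bibitem{hairer1993}
Ernst Hairer, Syvert~P. N{\o}rsett, and Gerhard Wanner.
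\newblock \emph{Solving Ordinary Differential Equations I: Nonstiff Problems}.
\newblock Springer, second edition, 1993.

\bibitem{chaudhry2020}
Jehanzeb~H. Chaudhry, Donald Estep, Zachary Stevens, and Simon~J. Tavener.
\newblock Error estimation and uncertainty quantification for first time to a threshold value, 2020. arXiv:2001.11139.

\bibitem{hartman2002}
Philip Hartman.
\newblock \emph{Ordinary Differential Equations}.
\newblock SIAM, second edition, 2002.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem \ref{thm:continuous}}
\label{app:continuous}

\begin{proof}
Let $g(t)=J(x(t))$. Since $g>\varepsilon$ before $T$ and $g'(T)\ne0$, we have $g'(T)<0$. Hence, for all $a<T<b$ close enough to $T$,
\begin{equation}
\label{eq:crossing}
    g>\varepsilon\ \text{ on }[t_0,a],\qquad g'<0\ \text{ on }[a,b],\qquad g(b)<\varepsilon.
\end{equation}
These strict inequalities on compact sets persist under small changes of $(\theta,x_0)$. So $T_J$ remains the unique root of $J(x(t))=\varepsilon$ in $(a,b)$. By the implicit function theorem this root is $C^1$, and $\nabla J(x(T))^\top\bigl(U(T)+\dot x(T)\,\nabla_\theta T_J\bigr)=0$. Substituting $\dot x=-\Acal$ gives \eqref{eq:gradT}. The same computation applies to $x_0$.
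\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
\textbf{Step 1: one system.}
Put $z(t)=(t,x(t),U(t))$ and $z_k=(t_k,x_k,U_k)$, and define the locally Lipschitz field
\[
    F(t,x,U)=\bigl(1,\ -\Acal(\theta,x,t),\ -\partial_x\Acal(\theta,x,t)\,U-\partial_\theta\Acal(\theta,x,t)\bigr).
\]
Equations \eqref{eq:ode} and \eqref{eq:euler}, together with their derivatives in $\theta$, read
\[
    \dot z(t)=F(z(t)),\qquad z_{k+1}=z_k+hF(z_k),\qquad z_0=z(t_0).
\]

\textbf{Step 2: one inequality.}
Fix $b>T$ such that $z$ exists on $[t_0,b]$, and let $M=\max_{[t_0,b]}\|\dot z\|$. The curve $z([t_0,b])$ is compact, so $F$ is $L$-Lipschitz on its closed $\rho$-neighborhood for some $L,\rho>0$. Set $C=Me^{L(b-t_0)}$ and take $h\le\rho/C$. We claim that
\[
    E_k:=\|z_k-z(t_k)\|+Mh\ \le\ (1+Lh)^kMh\ \le\ Ch\qquad\text{whenever }t_k\le b.
\]
The second inequality follows from $1+Lh\le e^{Lh}$, and the first is an equality for $k=0$. Suppose the claim holds for $k$, and let $t_{k+1}\le b$. For $t\in[t_k,t_{k+1}]$ we have $\|z_k-z(t)\|\le E_k\le\rho$, so
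\[
    E_{k+1}\le E_k+\int_{t_k}^{t_{k+1}}\|F(z_k)-F(z(t))\|\,\dd t\le(1+Lh)E_k.
\]
This proves the claim. As $z$ moves by at most $Mh$ in time $h$, it follows that
\begin{equation}
\label{eq:key}
    \|z_k-z(t)\|\le Ch\qquad\text{whenever }t,t_k\in[t_0,b]\text{ and }|t-t_k|\le h.
\end{equation}

\textbf{Step 3: one function.}
For $h\le b-T$, \eqref{eq:bracket} and \eqref{eq:key} give
\begin{equation}
\label{eq:last}
    z_{N-1}=z(T)+\Ocal(h),\qquad z_N=z(T)+\Ocal(h).
\end{equation}
For small $h$, the segment from $x_{N-1}$ to $x_N$ therefore lies in $B$. By the mean value theorem it contains a point $\xi=x(T)+\Ocal(h)$ with $J(x_N)-J(x_{N-1})=-h\nabla J(\xi)^\top\Acal(\theta,x_{N-1},t_{N-1})$. Thus \eqref{eq:gradN} becomes
\begin{equation}
\label{eq:identity}
    \nabla_\theta N_J=\frac{\nabla J(x_N)^\top U_N}{\nabla J(\xi)^\top\Acal(\theta,x_{N-1},t_{N-1})}.
\end{equation}
Regard the right side as a function of $(z_N,z_{N-1},\xi)$. This function does not involve $h$. At the point $(z(T),z(T),x(T))$ it equals $\nabla_\theta T_J$, by \eqref{eq:gradT}. It is Lipschitz near that point, because its numerator and denominator are Lipschitz there and the denominator does not vanish. Its arguments are within $\Ocal(h)$ of that point, so $\|\nabla_\theta N_J-\nabla_\theta T_J\|=\Ocal(h)$.

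For the gradient in $x_0$, delete $\partial_\theta\Acal$ from $F$ and start from $U_0=U(t_0)=I$.
\end{proof}

\section{Proof of Theorem \ref{thm:nobracket}}
\label{app:nobracket}

\begin{proof}
Choose $a,b$ as in \eqref{eq:crossing} with $x([a,b])\subset B$, and let $\gamma=\min_{[a,b]}|g'|>0$. Steps 1 and 2 of Appendix~\ref{app:main} did not use \eqref{eq:bracket}, so \eqref{eq:key} holds for this $b$. Since $J$ is uniformly continuous on compact sets, $\max_{t_k\le b}|J(x_k)-g(t_k)|\to0$ as $h\to0$. For small $h$, \eqref{eq:crossing} then gives $J(x_k)>\varepsilon$ whenever $t_k\le a$, and $J(x_k)<\varepsilon$ for the last $k$ with $t_k\le b$. Hence $N$ is finite and $a<t_N\le b$.

By \eqref{eq:key}, both $z_{N-1}$ and $z_N$ are within $Ch$ of $z(t_N)$. In particular $x_{N-1},x_N\in B$ for small $h$. Since $J$ is Lipschitz on $B$ and $J(x_N)\le\varepsilon<J(x_{N-1})$, we obtain $g(t_N)=\varepsilon+\Ocal(h)$. Therefore
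\[
    \gamma\,|t_N-T|\le|g(t_N)-g(T)|=\Ocal(h).
\]
It follows that $z(t_N)=z(T)+\Ocal(h)$, which gives \eqref{eq:last}. The rest of Step 3 applies unchanged.
\end{proof}

\end{document}
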